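\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\sbar}{\overline{s}}
\newcommand{\lt}{\lambda_{\theta}}

\begin{document}

\title{A short proof of the power-delay lower bounds\\ for fading point-to-point links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted link with bounded IID arrivals and IID fading on finitely many states, operated at an average power within $V$ of the minimum needed for stability.
Vineeth and Mukherji showed, for monotone stationary policies, that the minimum average delay stays finite, is $\Omega(\log(1/V))$, or is $\Omega(1/V)$ as $V\downarrow0$, according to the position of the arrival rate on the piecewise linear minimum power curve.
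We give a short proof of this result that applies to all causal policies.
The divergent cases follow from one inequality, obtained by balancing the expectation of $e^{-\theta Q}$ across a slot, where $Q$ is the queue length.
The logarithmic bound assumes that sufficiently small arrival batches occur, and the $1/V$ bound assumes that the batch size is not constant.
Under these respective assumptions, the same inequality gives the logarithmic bound with admission control and, where the power curve has a positive second derivative, the $\Omega(1/\sqrt V)$ bound of Berry and Gallager.
In the finite case without admission control, a comparison with a random walk shows that the limit is approached to within $\mathcal O(V\log(1/V))$, for any finite number of fade states.
\end{abstract}

\section{Introduction}

We study how much queueing delay a transmitter must accept when it runs close to its minimum average power.
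Let $\lambda$ be the arrival rate, let $c(s)$ be the least average power that supports service rate $s$, and let the power budget be $c(\lambda)+V$.
Vineeth and Mukherji \cite{vm} showed that the shape of $c$ near $\lambda$ decides how the average queue length $\Qb$ must grow as $V\downarrow0$.
They restrict to stationary policies whose mean service rate is monotone in the queue length, and they treat the different shapes by separate estimates of the stationary distribution.

We derive all of their divergent lower bounds from a single inequality.
Let $g$ be the gap between $c$ and its right tangent at $\lambda$, and let $R$ be the number of arrivals in a slot.
If arrivals are bounded, IID and not constant, and fading is IID, then every causal policy with finite $\Qb$ satisfies
\begin{equation}
 V\ \ge\ g(\lt)\,e^{-\theta\Qb}\quad\text{for all }\theta>0,
 \qquad\text{where }\lt=-\frac1\theta\log\E e^{-\theta R}.
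 \label{eq:intro}
\end{equation}
The proof consists of the two displays \eqref{eq:step1} and \eqref{eq:step2}.
Each of the orders $\log(1/V)$, $1/V$ and $1/\sqrt V$ then comes from a choice of $\theta$.

\subsection{Related work}

Berry and Gallager \cite{bg} proved the $\Omega(1/\sqrt V)$ bound for real valued queues with strictly convex power functions.
Neely extended it to multiuser downlinks and showed that logarithmic delay can be achieved on linear portions of $c$ \cite{neely07}.
He also obtained a logarithmic lower bound with packet dropping and one fade state \cite{neely09}.

The results reproved here are those of \cite{vm}; see also \cite{thesis,vm15}.
The proof in \cite{vm} establishes two geometric bounds on the stationary distribution by induction, adds a concentration lemma for the service rate, and then estimates the median queue length case by case.
Real valued queues are divided into small intervals.
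The finite case is stated for one fade state, a first linear piece of unit length, and non-idling deterministic policies, and its proof is deferred to three lemmas of \cite{thesis}.
Our argument uses none of these intermediate results.

More recently, Qu and Varma \cite{qv} proved lower bounds of the same three orders, without monotonicity, for an M/M/1 queue with a controlled arrival rate.
Their square root bound uses the birth-death structure to view the regret as an $f$-divergence between the stationary distribution and a shift of it.
The other two orders have separate proofs.
Their model has no batches or fading.

Our tools are standard.
Setting the drift of an exponential test function to zero is the transform method of Hurtado-Lange and Maguluri \cite{hm}; the tutorial \cite{tutorial} also discusses negative exponents.
Exponential Lyapunov functions give upper bounds on delay in \cite{neely07}.
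The quantity $\lt$ is the effective capacity of Wu and Negi \cite{wn}, evaluated for the arrivals.
The gap function $g$ appears in \cite{bg,vm}, the division into cases is from \cite{vm}, and the random walk used in the finite case goes back to Lindley \cite{lindley}.
Our contribution is to use the test function also as a weight on the power gap, which yields \eqref{eq:intro}, and to give a direct proof in the finite case.

\subsection{Overview of the paper}

Sections \ref{sec:model} and \ref{sec:problem} describe the models and the tradeoff problem.
Section \ref{sec:prelim} states the basic inequality.
Section \ref{sec:asymp} applies it and treats the finite case, and Section \ref{sec:admission} covers admission control.
Section \ref{sec:summary} lists the results against those of \cite{vm}.
Complete proofs are in the two appendices.

\subsection{Notation and conventions}

We write $x^+=\max(x,0)$ and use natural logarithms.
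The symbols $\mathcal O$, $\Omega$ and $o$ refer to $V\downarrow0$ unless stated otherwise.
The implied constants depend on the model but not on the policy.
A term that vanishes as the time horizon $M$ grows is written $o_M(1)$.

\section{System model}\label{sec:model}

\subsection{Integer valued queue length}

The arrival batches $R[1],R[2],\dots$ are IID on $\{0,\dots,A_{max}\}$, with mean $\lambda>0$ and variance $\sigma^2$.
The fade states $H[1],H[2],\dots$ are IID and independent of the arrivals.
Their law $\pi_H$ gives positive mass to each element of a finite set $\mathcal H$.

In slot $m$ the transmitter first sees $H[m]$ and serves an integer number $S[m]$ of packets, with $0\le S[m]\le\min(Q[m-1],S_{max})$.
The batch $R[m]$ then arrives, and $A[m]$ of its packets are admitted, where $0\le A[m]\le R[m]$.
Thus
\begin{equation}
 Q[m]=Q[m-1]-S[m]+A[m],\qquad Q[0]=q_0 .
 \label{eq:evol}
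\end{equation}
Without admission control, $A[m]=R[m]$.
A \emph{policy} $\gamma$ may base each decision on everything observed so far and on independent randomization.

Serving $s$ packets in state $h$ costs power $P(h,s)$, which is non-decreasing and convex in $s$, with $P(h,0)=0$.
Following \cite{vm}, we call this the I-model.

\subsection{Real valued queue length}

In the R-model, $q_0$ and all batch sizes are non-negative reals with the same upper bounds.
The function $P(h,\cdot)$ is non-decreasing and convex on $[0,S_{max}]$ and vanishes at $0$.
We do not assume strict convexity.

\section{Problem formulation}\label{sec:problem}

The average queue length, power and throughput of a policy are
\begin{gather*}
 \Qb(\gamma)=\limsup_{M\to\infty}\frac1M\sum_{m=0}^{M-1}\E Q[m],\qquad
 \Pb(\gamma)=\limsup_{M\to\infty}\frac1M\sum_{m=1}^{M}\E P(H[m],S[m]),\\
 \Ab(\gamma)=\liminf_{M\to\infty}\frac1M\sum_{m=1}^{M}\E A[m].
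\end{gather*}
Without admission control, we assume $\lambda<S_{max}$ and set
\[
 Q^*(P_c)=\inf\{\Qb(\gamma):\Pb(\gamma)\le P_c\}.
\]
By Little's law, the corresponding average delay is $Q^*(P_c)/\lambda$.

In \cite{vm} the infimum runs over \emph{admissible} policies only.
These are stationary, have finite $\Qb$, make $(Q[m])$ irreducible, aperiodic and positive Harris recurrent, and have a mean service rate that is non-decreasing in the queue length.
Our lower bounds hold for all policies, and hence for these.

For either model, the minimum power curve is
\begin{equation}
 c(s)=\inf\{\E P(H,S): H\sim\pi_H,\ \E S=s\},\qquad 0\le s\le S_{max},
 \label{eq:c}
\end{equation}
where $S$ takes the batch values that the model allows and may depend on $H$ in any way.
The regime of interest is $P_c=c(\lambda)+V$ with $V\downarrow0$.

\section{Asymptotic analysis -- Preliminaries}\label{sec:prelim}

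In this section admission control is allowed.
We fix a required throughput $r\le\lambda$ with $0<r<S_{max}$.
Without admission control, $r=\lambda$.

\subsection{Properties of $c$ and the three cases}

Mixing two feasible laws in \eqref{eq:c} shows that $c$ is convex.
Since $c\ge0$ and $c(0)=0$, it is also non-decreasing.
Let $c'_+(r)\ge0$ be its right derivative at $r$, and put
\[
 l(s)=c(r)+c'_+(r)(s-r),\qquad g(s)=c(s)-l(s),\qquad s_l=\inf\{s:g(s)=0\}.
\]
Then $g$ is convex and non-negative, $g(r)=0$, and $g>0$ on $[0,s_l)$.

In the I-model the pairs $(\E S,\E P(H,S))$ fill a polygon, so $c$ is piecewise linear.
There are three cases.
\begin{enumerate}
\item The rate $r$ is interior to the first linear piece $[0,b_1]$. Then $s_l=0$.
\item The rate $r$ is interior to a later piece. Then $s_l>0$ is the left end of that piece.
\item The slope of $c$ jumps by $\kappa>0$ at $r$. Then $s_l=r$, and $g(r-x)=\kappa x$ for small $x>0$.
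\end{enumerate}
In the R-model we also consider rates with $c''(r)>0$.
Then $g(r-x)\sim c''(r)x^2/2$ as $x\downarrow0$, and $s_l=r$.

\subsection{A typical slot}

Fix a policy with
\begin{equation}
 \Qb(\gamma)<\infty,\qquad \Ab(\gamma)\ge r,\qquad \Pb(\gamma)\le c(r)+V.
 \label{eq:feasible}
\end{equation}
Since $\liminf_M\E Q[M]\le\Qb(\gamma)$, there is a sequence of horizons $M\to\infty$ along which $\E Q[M]$ is bounded.
We use only these horizons.
Let $T$ be uniform on $\{1,\dots,M\}$ and independent of the system.
Put $Q=Q[T-1]$ and $Q'=Q[T]$, let $H,S,R,A$ be the values in slot $T$, and let $\sbar=\E[S\mid Q]$.
By causality, $H\sim\pi_H$ is independent of $Q$, and $R\sim R[1]$ is independent of $(Q,S)$.

\begin{lemma}\label{lem:slot}
For each $\theta>0$,
\begin{gather}
 \E Q\le\Qb(\gamma)+o_M(1),\qquad \E e^{-\theta Q'}\le\E e^{-\theta Q}+o_M(1),\label{eq:balance}\\
 \E g(\sbar)\le\E[P(H,S)-l(S)]\le V+o_M(1).\label{eq:gap}
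\end{gather}
\end{lemma}

The proof is in Appendix \ref{app:prelim}.
The random slot only stands in for a steady state.
For an admissible policy one can instead draw $Q$ from the stationary distribution and delete every $o_M(1)$.

\subsection{The basic inequality}

For $\theta>0$ define $\lt>0$ by $e^{-\theta\lt}=\E e^{-\theta R}$.

\begin{proposition}\label{prop:main}
In either model, if $\gamma$ satisfies \eqref{eq:feasible} and $\lt<r$, then
\begin{equation}
 V\ \ge\ g(\lt)\,e^{-\theta\Qb(\gamma)}.
 \label{eq:main}
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:prelim}.
When $V$ and $g(\lt)$ are positive, \eqref{eq:main} reads
\begin{equation}
 \Qb(\gamma)\ \ge\ \frac1\theta\log\frac{g(\lt)}{V}.
 \label{eq:log}
\end{equation}

\section{Asymptotic analysis}\label{sec:asymp}

In this section there is no admission control, so $r=\lambda$.
We first explain how \eqref{eq:main} produces the different orders.

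Give each slot the weight $e^{-\theta Q}$, which favours short queues.
The balance in \eqref{eq:balance} forces the weighted mean service rate to be at most $\lt$.
Serving this slowly wastes power at least $g(\lt)$ per unit of weight, and the mean weight is at least $e^{-\theta\Qb}$.
In Case 2 a fixed large $\theta$ brings $\lt$ below $s_l$, so $e^{-\theta\Qb}=\mathcal O(V)$.
At a corner, or at a point of positive curvature, a small $\theta$ already makes $g(\lt)$ of order $\theta$ or $\theta^2$.
We may then take $\theta$ of order $V$ or $\sqrt V$.
In Case 1, $g$ vanishes on $[0,\lambda]$ and the queue need not grow.

\subsection{Asymptotic lower bounds for I-model}

We begin with Case 1.
Let $\mu=\min_hP(h,1)$, and let $b(h)$ be the largest integer $s\le S_{max}$ with $P(h,s)=\mu s$.
Let $\gamma_u$ be the policy $S[m]=\min(Q[m-1],b(H[m]))$, which serves as much as possible at the lowest cost per packet.
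Let $(Z_k)_{k\ge0}$ be a random walk from $0$ with steps distributed as $R-b(H)$, where $R$ and $H$ are independent.
Put $W=\sup_{k\ge0}Z_k$ and $Q_u=\lambda+\E W$.

\begin{proposition}\label{prop:case1}
In Case 1, $Q_u<\infty$ and the following hold.
\begin{enumerate}
\item[(i)] $\Pb(\gamma_u)\le c(\lambda)$. Every policy that always serves at least $\min(Q[m-1],b(H[m]))$ packets has $\Qb(\gamma)\le Q_u$.
\item[(ii)] Every policy with $\Pb(\gamma)\le c(\lambda)+V$ has $\Qb(\gamma)\ge Q_u-\mathcal O(V\log(1/V))$. Hence
\[
 Q_u-\mathcal O(V\log(1/V))\ \le\ Q^*(c(\lambda)+V)\ \le\ Q_u .
\]
\item[(iii)] If $|\mathcal H|=1$ and $b_1=1$, then $\displaystyle Q_u=\frac{\sigma^2}{2(1-\lambda)}+\frac\lambda2$.
\end{enumerate}
\end{proposition}

In the setting of (iii), part (i) covers all non-idling policies.
Under the assumptions of \cite{vm}, that $A_{max}>S_{max}$ and that all arrival batch sizes have positive probability, $\gamma_u$ is admissible.
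Indeed, it is monotone, its mean queue length is bounded, and from each $q$ the queue can move to $q+1$ and to $(q-1)^+$.
The two-sided bound in (ii) therefore also holds for the infimum over admissible policies.

\begin{proposition}\label{prop:case2}
In Case 2, if $\Pr\{R<s_l\}>0$, then $Q^*(c(\lambda)+V)=\Omega(\log(1/V))$.
\end{proposition}

\begin{proposition}\label{prop:case3}
In Case 3, if $\sigma^2>0$, then
\[
 Q^*(c(\lambda)+V)\ \ge\ (1-o(1))\,\frac{\kappa\sigma^2}{2eV}.
\]
\end{proposition}

The three propositions are proved in Appendix \ref{app:asymp}.
The corresponding proofs in \cite{vm} assume $\Pr\{R=0\}>0$ in Case 2 and $\Pr\{R>S_{max}\}>0$ in Case 3.
These imply our hypotheses, the latter because $\lambda<S_{max}$.

\subsection{An example}

Take one fade state and $S_{max}=2$, with powers $0,1,3$ for $s=0,1,2$.
Let $R$ be $0$ or $2$ with equal probability, and let $q_0=0$.
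Then $\lambda=\sigma^2=\kappa=1$, and Proposition \ref{prop:case3} gives the bound $(1-o(1))/(2eV)$.

Consider the policy that serves one packet when $1\le q\le N$ and two when $q>N$.
The backlog after service is a symmetric random walk on $\{0,\dots,N-1\}$, held at the ends, and its stationary law is uniform.
The batch sizes $0$ and $2$ each have probability $1/(2N)$.
Thus $V=1/(2N)$ and $\Qb=(N+1)/2=1/(4V)+1/2$.
Here the constant in Proposition \ref{prop:case3} is within a factor $e/2$ of the best possible.

\subsection{Asymptotic lower bounds for R-model}

\begin{proposition}\label{prop:real}
In the R-model, if $c''(\lambda)>0$ and $\sigma^2>0$, then
\[
 Q^*(c(\lambda)+V)\ \ge\ (1-o(1))\,\frac{\sigma^2}{e}\sqrt{\frac{c''(\lambda)}{2V}} .
\]
\end{proposition}

Now let $P(h,\cdot)$ be the linear interpolation of an I-model power function.
Rounding a real batch size at random to a neighbouring integer, without changing its mean, preserves its expected power.
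So $c$ is the same as in the I-model, and the same three cases arise.

\begin{proposition}\label{prop:pl}
Propositions \ref{prop:case1}(i)--(ii), \ref{prop:case2} and \ref{prop:case3} hold for the R-model with interpolated power function.
\end{proposition}

Both statements are proved in Appendix \ref{app:asymp}.

\section{Extension: Models with admission control}\label{sec:admission}

\subsection{Tradeoff problem}

We now let the transmitter drop packets, subject to $\Ab(\gamma)\ge\rho\lambda$, where $0<\rho<1$ and $\rho\lambda<S_{max}$.
A lower bound on a strictly increasing utility of throughput, as in \cite{vm}, is a constraint of this form.
Let $Q^*(P_c,\rho)$ be the infimum of $\Qb(\gamma)$ under this constraint and $\Pb(\gamma)\le P_c$.
We define $g$, $s_l$ and the three cases with $r=\rho\lambda$.

\subsection{Asymptotic lower bound}

\begin{proposition}\label{prop:adm}
In either model, if $\Pr\{R<s_l\}>0$, then
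\[
 Q^*(c(\rho\lambda)+V,\rho)=\Omega(\log(1/V)).
\]
In Case 1 of the I-model, $Q^*(c(\rho\lambda),\rho)<\infty$.
\end{proposition}

The proof is in Appendix \ref{app:asymp}.

\subsection{Discussion}

If $\Pr\{R=0\}>0$, as assumed in \cite{vm}, the hypothesis of the lower bound reduces to $s_l>0$.
This holds in Cases 2 and 3, and in the R-model whenever $c''(\rho\lambda)>0$.
The throughput lies between $\rho\lambda$ and $\lambda$, so the conclusions carry over to average delay.

Proposition \ref{prop:main} also explains why only a logarithmic bound appears here.
It needs $\lt<\rho\lambda$, whereas $\lt\to\lambda$ as $\theta\downarrow0$.
The small values of $\theta$ that gave $1/V$ and $1/\sqrt V$ are no longer available.

\section{Summary and conclusions}\label{sec:summary}

Table \ref{tab:summary} lists the results.
Every divergent bound is an instance of \eqref{eq:log}.
None of the proofs needs monotonicity, stationarity, or an estimate of the queue length distribution.
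In Case 1, the restrictions in \cite{vm} on the fade states, on $b_1$ and on the policy are also removed.
Apart from Case 1 and the example, we have not addressed upper bounds, for which see \cite{neely07,neely09,thesis}.

\begin{table}[h]
\centering
\caption{Results for all causal policies, with bounded IID arrivals and finite-state IID fading}
\label{tab:summary}
\begin{tabular}{|l|l|l|c|c|}
\hline
Setting & Further assumption & Minimum average queue length & Here & In \cite{vm}\\
\hline
I-model, Case 1 & none & $Q_u-\mathcal O(V\log(1/V))$ & \ref{prop:case1} & V.1\\
I-model, Case 2 & $\Pr\{R<s_l\}>0$ & $\Omega(\log(1/V))$ & \ref{prop:case2} & V.2\\
I-model, Case 3 & $\sigma^2>0$ & $\Omega(1/V)$ & \ref{prop:case3} & V.4\\
R-model, $c''(\lambda)>0$ & $\sigma^2>0$ & $\Omega(1/\sqrt V)$ & \ref{prop:real} & V.6\\
R-model, interpolated $P$ & as for the I-model & as for the I-model & \ref{prop:pl} & V.7 (Cases 2, 3)\\
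Admission control & $\Pr\{R<s_l\}>0$ & $\Omega(\log(1/V))$ & \ref{prop:adm} & Section VI\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{bg}
R.~A. Berry and R.~G. Gallager.
Communication over fading channels with delay constraints.
\emph{IEEE Trans. Inf. Theory}, 48(5), 2002.

\bibitem{hm}
D.~Hurtado-Lange and S.~T. Maguluri.
Transform methods for heavy-traffic analysis.
\emph{Stochastic Systems}, 10(4), 2020. arXiv:1811.05595.

\bibitem{lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.}, 48(2), 1952.

\bibitem{neely07}
M.~J. Neely.
Optimal energy and delay tradeoffs for multiuser wireless downlinks.
\emph{IEEE Trans. Inf. Theory}, 53(9), 2007.

\bibitem{neely09}
M.~J. Neely.
Intelligent packet dropping for optimal energy-delay tradeoffs in wireless downlinks.
\emph{IEEE Trans. Autom. Control}, 54(3), 2009.

\bibitem{qv}
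T.~Qu and S.~M. Varma.
Efficiency-reward trade-off in queues with dynamic arrivals.
arXiv:2602.00351, 2026.

\bibitem{tutorial}
S.~M. Varma, P.~R. Jhunjhunwala, D.~Hurtado-Lange, and S.~T. Maguluri.
Transform method for stochastic processing and matching networks.
arXiv:2607.22618, 2026.

\bibitem{thesis}
Vineeth B.~S.
\emph{On the tradeoff of average delay, average service cost, and average utility for single server queues with monotone policies}.
PhD thesis, Indian Institute of Science, 2013. arXiv:1503.06382.

\bibitem{vm}
Vineeth B.~S. and U.~Mukherji.
On the tradeoff of average delay and average power for fading point-to-point links with monotone policies.
arXiv:1309.5686, 2013.

\bibitem{vm15}
Vineeth B.~S. and U.~Mukherji.
Asymptotic bounds on the power-delay tradeoff for fading point-to-point links from geometric bounds on the stationary distribution of the queue length.
\emph{IEEE Trans. Inf. Theory}, 61(11), 2015.

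\bibitem{wn}
D.~Wu and R.~Negi.
Effective capacity: a wireless link model for support of quality of service.
\emph{IEEE Trans. Wireless Commun.}, 2(4), 2003.

\end{thebibliography}

\appendices

\section{Proofs for Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:slot}}

The first bound in \eqref{eq:balance} is the definition of $\Qb(\gamma)$.
For any function $f$, telescoping gives
\[
 \E f(Q')-\E f(Q)=\frac{\E f(Q[M])-f(q_0)}{M}.
\]
Taking $f(q)=e^{-\theta q}$ gives the second bound.
Taking $f(q)=q$ gives $\E S=\E A-o_M(1)\ge r-o_M(1)$.
As $l$ is affine and non-decreasing, $\E l(S)\ge c(r)-o_M(1)$, and the right inequality in \eqref{eq:gap} follows from \eqref{eq:feasible}.
Given $Q$, the fade state still has law $\pi_H$, so $\E[P(H,S)\mid Q]\ge c(\sbar)$ by \eqref{eq:c}.
Subtracting $\E[l(S)\mid Q]=l(\sbar)$ and averaging gives the left inequality.
\hfill$\blacksquare$

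\subsection{Proof of Proposition \ref{prop:main}}

Put $w=e^{-\theta Q}\in(0,1]$.
We use, in turn, \eqref{eq:balance} with $Q'\le Q-S+R$, the independence of $R$ from $(Q,S)$, and $e^x\ge1+x$:
\begin{equation}
 \E w+o_M(1)\ \ge\ \E e^{-\theta(Q-S+R)}\ =\ \E\big[we^{\theta(S-\lt)}\big]\ \ge\ \E w+\theta\,\E\big[w(\sbar-\lt)\big].
 \label{eq:step1}
\end{equation}
Hence $\E[w(\sbar-\lt)]\le o_M(1)$.

Let $k$ be a subgradient of $g$ at $\lt\in(0,r)$.
Since $g(\lt)\ge0=g(r)$, we have $k\le0$.
We now use \eqref{eq:gap} with $g\ge wg$, the convexity of $g$, and finally Jensen's inequality together with the bound just proved:
\begin{equation}
 V+o_M(1)\ \ge\ \E[w\,g(\sbar)]\ \ge\ g(\lt)\,\E w+k\,\E\big[w(\sbar-\lt)\big]\ \ge\ g(\lt)\,e^{-\theta\E Q}-o_M(1).
 \label{eq:step2}
\end{equation}
Let $M\to\infty$ and use $\E Q\le\Qb(\gamma)+o_M(1)$.
\hfill$\blacksquare$

\section{Proofs for Sections \ref{sec:asymp} and \ref{sec:admission}}\label{app:asymp}

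Policies with $\Qb(\gamma)=\infty$ satisfy every lower bound, so in proving lower bounds we may assume \eqref{eq:feasible}.

\subsection{Proof of Proposition \ref{prop:case1}}

By convexity, $P(h,s)-\mu s$ is non-negative and vanishes exactly when $s\le b(h)$.
There are finitely many pairs $(h,s)$, so for some $\nu>0$,
\begin{equation}
 P(h,s)\ \ge\ \mu s+\nu\,(s-b(h))^+ .
 \label{eq:nu}
\end{equation}
Thus $c(s)=\mu s$ exactly when $s\le\E b(H)$.
That is, $b_1=\E b(H)$ and $l(s)=\mu s$.

The steps of $(Z_k)$ are bounded and have mean $\lambda-b_1<0$, so $\beta=\E e^{\eta Z_1}<1$ for some $\eta>0$.
Put $W_L=\max_{0\le k\le L}Z_k$.
Since $x^+\le e^{\eta x}/\eta$,
\begin{equation}
 \E W-\E W_L\ \le\ \sum_{k>L}\E Z_k^+\ \le\ \frac{\beta^{L+1}}{\eta(1-\beta)} .
 \label{eq:tail}
\end{equation}
Taking $L=0$ shows that $Q_u<\infty$.

Let $X[m]=Q[m-1]-S[m]\ge0$ be the backlog after service, so that $\E Q[m]=\lambda+\E X[m]$.
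For $m\ge2$ the variables $\xi[m]=R[m-1]-b(H[m])$ are IID copies of $Z_1$.

\emph{(i)} The policy $\gamma_u$ spends $\mu$ per packet served, so $\Pb(\gamma_u)\le\mu\lambda=c(\lambda)$.
A policy as in (i) satisfies $X[m]\le(X[m-1]+\xi[m])^+$ and $X[1]\le q_0$.
Unrolling this recursion gives
\[
 \E X[m]\le\E W+\E(q_0+Z_{m-1})^+\le\E W+e^{\eta q_0}\beta^{m-1}/\eta .
\]
Hence $\Qb(\gamma)\le Q_u$.

\emph{(ii)} Put $D[m]=(S[m]-b(H[m]))^+$.
By \eqref{eq:gap} and \eqref{eq:nu}, $\E D[T]\le V/\nu+o_M(1)$.
Every policy satisfies $X[m]\ge X[m-1]+\xi[m]-D[m]$.
Iterating at most $L$ times and using $X\ge0$, we get, for $m>L$,
\[
 X[m]\ \ge\ \max_{0\le k\le L}\sum_{j=m-k+1}^{m}\xi[j]\ -\sum_{j=m-L+1}^{m}D[j].
\]
The maximum has the law of $W_L$.
Take expectations, sum over $L<m<M$, divide by $M$, and let $M\to\infty$.
Each $D[j]$ is counted at most $L$ times, so
\[
 \Qb(\gamma)\ \ge\ \lambda+\E W_L-LV/\nu .
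\]
For $0<V<1$ take $L=\lceil\log(1/V)/\log(1/\beta)\rceil$.
Then $\beta^L\le V$, and \eqref{eq:tail} gives the claim.

\emph{(iii)} This is the classical second moment calculation.
Let $R$ and $R'$ be arrival batches, independent of each other and of $W$.
Put $Y=W+R$ and $I=\min(Y,1)\in\{0,1\}$.
Since $(W+R-1)^+$ has the law of $W$, the variable $Y-I+R'$ has the law of $Y$.
Also $\E Y^2<\infty$, because $\E e^{\eta W}\le\sum_k\beta^k$.
Equating first moments gives $\E I=\lambda$.
Equating second moments, with $YI=Y$, gives $2(1-\lambda)\E Y=\sigma^2+\lambda(1-\lambda)$.
Finally, $Q_u=\E Y$.
\hfill$\blacksquare$

\subsection{Proof of Propositions \ref{prop:case2} and \ref{prop:adm}}

Choose $a<s_l$ with $p=\Pr\{R\le a\}>0$.
Then $\E e^{-\theta R}\ge pe^{-\theta a}$, so $\lt\le a+\theta^{-1}\log(1/p)$.
Fix $\theta$ large enough that $\lt<s_l$.
Then $\lt<r$ and $g(\lt)>0$, and \eqref{eq:log} gives $\Qb(\gamma)\ge\theta^{-1}\log(1/V)-\mathcal O(1)$.

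For the last assertion of Proposition \ref{prop:adm}, admit each packet independently with probability $\rho$ and serve by $\gamma_u$.
The admitted batches are bounded and IID with mean $\rho\lambda<b_1$, so Proposition \ref{prop:case1}(i) applies to them.
\hfill$\blacksquare$

\subsection{Proof of Propositions \ref{prop:case3} and \ref{prop:real}}

In both propositions $g(\lambda-x)\sim Kx^\alpha$ as $x\downarrow0$.
Here $(\alpha,K)=(1,\kappa)$ in the first and $(\alpha,K)=(2,c''(\lambda)/2)$ in the second.
Since $R$ is bounded, Taylor expansion gives $\lt=\lambda-\sigma^2\theta/2+\mathcal O(\theta^2)$ as $\theta\downarrow0$.
Choose
\[
 \theta=\frac{2e}{\sigma^2}\Big(\frac VK\Big)^{1/\alpha}.
\]
Then $\lt<\lambda$ for small $V$, and $g(\lt)/V\to e^\alpha$.
By \eqref{eq:log},
\[
 \Qb(\gamma)\ \ge\ \frac{\alpha-o(1)}{\theta}\ =\ (1-o(1))\,\frac{\alpha\sigma^2}{2e}\Big(\frac KV\Big)^{1/\alpha}.
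\]
Substituting the two values of $(\alpha,K)$ gives the stated bounds.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:pl}}

Inequality \eqref{eq:nu} extends to real $s$, with equality on $[0,b(h)]$, because both sides are linear between consecutive integers.
No other step in the proofs of Propositions \ref{prop:case1}(i)--(ii), \ref{prop:case2} and \ref{prop:case3} uses integrality.
\hfill$\blacksquare$

\end{document}
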